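\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand*{\Pb}{\mathcal{P}_b}
\newcommand*{\dmax}{d_n^{\max}}

\begin{document}
\title{The number of free parameters of bi-decomposable random permutations, without positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random permutation of $n$ elements is bi-decomposable if its initial sets form a Markov chain, and so do those of its inverse. Csisz\'ar proved that the strictly positive bi-decomposable distributions form a log-linear model with $\sum_{i<n}i^2$ free parameters. We remove the assumption of positivity. The distributions with a given support form an exponential family, and we prove that the largest of these families has $(1+o(1))\,n2^{n-2}$ free parameters. Thus the condition on the inverse, which in the positive case reduces an exponential number of parameters to a cubic one, in general only halves it. We also extend the log-linear representation, with an exact parameter count, to all monotone supports, and show that some bi-decomposable distributions are almost singular to every strictly positive one.
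\end{abstract}

\section{Introduction}

A distribution on permutations may vanish somewhere for several reasons. In a pairing of two sets, some pairs may be forbidden. In a ranking, some alternatives may have to precede others. In a reordering, items may be unable to move far. Conditional independence makes sense in each case, and one may ask how large a family of distributions it defines.

We consider the relations introduced by Critchlow, Fligner and Verducci \cite{CFV} under the name $L$-decomposability: given the set of the first $k$ elements of the permutation, their order is independent of the order of the others. The resulting family has
\[ b_n=2^n(n/2-1)+1 \]
free parameters \cite{Cs1}. Its Markov basis was found by Csisz\'ar \cite{Cs2}, and Sturmfels and Welker \cite{SW} extended the theory to graded posets. Zeros cause no difficulty here, since the family is the closure of its strictly positive part.

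Csisz\'ar \cite{Cs1} called a random permutation $\Pi$ bi-decomposable if both $\Pi$ and $\Pi^{-1}$ are $L$-decomposable. Her main theorem says that the \emph{strictly positive} bi-decomposable distributions form a log-linear model with
\[ d_n=\sum_{i=1}^{n-1}i^2 \]
free parameters. She raised the question of what happens without positivity. In \cite{Cs2} she showed that some bi-decomposable distributions are not limits of strictly positive ones. This is the closest earlier result, and we know of no earlier bounds on the dimension of the whole family other than $d_n$ from below and $b_n$ from above. The corresponding effect of zeros in graphical models was studied by Geiger, Meek and Sturmfels \cite{GMS} and by Kahle, Rauh and Sullivant \cite{KRS}. A different notion of conditional independence for rankings was recently proposed by P\'erez \cite{Perez}.

In this paper we determine the dimension of the whole family asymptotically. It is $(1/2+o(1))\,b_n$. We also give a class of supports, including the full support, on which Csisz\'ar's log-linear representation remains valid, and we count the parameters exactly for each of them.

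Section 2 fixes the notation. The two theorems are stated in Section 3. The upper bound on the dimension is proved in Section 3.1, the lower bound in Section 3.2, and the exact count in Section 3.3. Section 4 gives examples, Section 5 an application to approximation by positive distributions, and Section 6 the proofs of the lemmas.

\section{$L$-decomposability}

Following \cite{Cs1}, let $\{i:j\}=\{i,\ldots,j\}$, and for $\pi\in S_n$ let
\[ \pi\{i:j\}=\{\pi(i),\ldots,\pi(j)\},\qquad \pi(i:j)=(\pi(i),\ldots,\pi(j)). \]
We regard $\pi$ both as the word $\pi(1:n)$ and as a placement of rooks on a chessboard, the rook of row $i$ standing in column $\pi(i)$. Words of equal length are compared lexicographically. We abbreviate $C\cup\{x\}$ and $C\setminus\{x\}$ to $C+x$ and $C-x$.

An \emph{edge} is a pair $(C,x)$ with $C\subset\{1:n\}$ and $x\in\{1:n\}\setminus C$. It joins the sets $C$ and $C+x$, and its \emph{level} is $k=|C|+1$. There are $n2^{n-1}$ edges. A permutation $\pi$ \emph{passes through} $(C,x)$ if $\pi\{1:k-1\}=C$ and $\pi(k)=x$.

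\begin{defi}
Let $\alpha_1,\alpha_2$ be orderings of a set $C$, and let $\beta_1,\beta_2$ be orderings of its complement. The four concatenations $\pi_{ab}=\alpha_a\beta_b$, which need not be distinct, form a \emph{row square}. Their inverses form a \emph{column square}.
\end{defi}

A random permutation $\Pi$, or its distribution $p$, is \emph{$L$-decomposable} if for every $k$ the words $\Pi(1:k)$ and $\Pi(k+1:n)$ are conditionally independent, given $\Pi\{1:k\}$. This says that for each $C$ the matrix $(p(\alpha\beta))_{\alpha,\beta}$ has rank at most one. Equivalently,
\begin{equation}\label{mult}
p(\pi_{11})p(\pi_{22})=p(\pi_{12})p(\pi_{21})
\end{equation}
for every row square. These are the crossover relations of \cite{Cs1,Cs2}.

\section{Bi-decomposability}

Let $\Pb$ be the family of bi-decomposable distributions, that is, of those satisfying \eqref{mult} for all squares of both types. Let $\Pb(S)$ consist of its members whose support is exactly $S$. The strictly positive family is $\Pb^+=\Pb(S_n)$.

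\begin{defi}
A nonempty set $S\subset S_n$ is \emph{closed} if, for every square, $\pi_{11},\pi_{22}\in S$ implies $\pi_{12},\pi_{21}\in S$. For closed $S$, let $V(S)$ be the space of functions $f:S\to\mathbb{R}$ such that
\begin{equation}\label{add}
f(\pi_{11})+f(\pi_{22})=f(\pi_{12})+f(\pi_{21})
\end{equation}
for every square contained in $S$. Put $d(S)=\dim V(S)-1$.
\end{defi}

The two sides of \eqref{mult} must vanish together, and when they do not vanish we can take logarithms. This gives the following.

\begin{prop}\label{strata}
The family $\Pb$ is the disjoint union of the families $\Pb(S)$ over the closed sets $S$. For closed $S$, the family $\Pb(S)$ consists of the distributions $p$ with support $S$ and $\log p\in V(S)$. It is an exponential family with $d(S)$ free parameters.
\end{prop}

The dimension of $\Pb$ is therefore $\dmax=\max_S d(S)$.

\begin{thm}\label{main}
The dimension of the family of all bi-decomposable distributions on $S_n$ satisfies
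\[ n2^{n-2}\bigl(1-O(n^{-1/10})\bigr)\le \dmax\le n2^{n-2}\bigl(1+O(n^{-1/4})\bigr). \]
Moreover, there is a set $T\subset S_n$ of size $n2^{n-2}(1-O(n^{-1/10}))$ such that every distribution concentrated on $T$ is bi-decomposable.
\end{thm}

The second theorem needs some more terms. A \emph{descent} of $\pi$ is an index $i$ with $\pi(i)>\pi(i+1)$, and it is \emph{removed} by exchanging these two entries. Call $S$ \emph{monotone} if, for $\pi\in S$, removing a descent of $\pi$ or of $\pi^{-1}$ turns $\pi$ into another member of $S$. Let $\mathcal{J}$ be the set of $w\in S_n$ for which there are $k,\ell$ such that all descents of $w$ lie in $\{k-1,k\}$ and all descents of $w^{-1}$ lie in $\{\ell-1,\ell\}$. Finally, divide the rows into $\{1:k-1\},\{k\},\{k+1:n\}$, and divide the columns in the same way at $\ell$. The $3\times3$ table counting the rooks of $\pi$ in the resulting rectangles is denoted by $|\pi_{\mathcal{H}_{k\ell}}|$, as in \cite{Cs1}.

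\begin{thm}\label{mono}
Let $S$ be closed and monotone. Then $\Pb(S)$ is the log-linear model
\[ \log p(\pi)=\sum_{k,\ell=1}^n\theta^{k\ell}\bigl(|\pi_{\mathcal{H}_{k\ell}}|\bigr),\qquad \pi\in S, \]
and $d(S)=|S\cap\mathcal{J}|-1$. For $S=S_n$ this number is $d_n$.
\end{thm}

The case $S=S_n$ of Theorem \ref{mono} is Theorem 1 of \cite{Cs1}.

\subsection{The upper bound}

Fix a closed set $S$. Call $\pi\in S$ a \emph{pivot} if some $f\in V(S)$ is nonzero at $\pi$ and vanishes at all smaller members of $S$. By Gaussian elimination, there are exactly $\dim V(S)$ pivots. By \eqref{add}, a pivot cannot form a square with three smaller members of $S$.

If $\pi\in S$ and $\pi\{1:k\}=C$, we call $\pi(1:k)$ a \emph{prefix for $C$} and $\pi(k+1:n)$ a \emph{suffix for $C$}. As $S$ is closed, any prefix for $C$ followed by any suffix for $C$ is in $S$. Let $\alpha(C)$ be the least prefix and $\beta(C)$ the least suffix for $C$.

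Let $\pi\neq\min S$ be a pivot, and take the first $k$ with $\pi(1:k)\neq\alpha(\pi\{1:k\})$. Then $\pi(k+1:n)=\beta(\pi\{1:k\})$, since otherwise $\pi$ would form a row square with three smaller members of $S$. Accordingly, we call $(C,x)$ a \emph{pivot edge} if
\[ \alpha(C)\,x\,\beta(C+x)\ \text{ is a pivot}\qquad\text{and}\qquad \alpha(C)\,x\neq\alpha(C+x). \]
We have shown that there are at least $d(S)$ pivot edges.

So far only row squares have been used. The column squares imply that two consecutive pivot edges can rarely use columns on the same side of the board. Put $h=\lfloor n/2-n^{3/4}\rfloor$, with $n$ large.

\begin{lem}\label{pairs}
For each $k$, the number of triples $(C,x,y)$ such that $|C|=k$, $x\in C$, both $(C-x,x)$ and $(C,y)$ are pivot edges, and $x,y\le h$, is $O(n2^n)$, uniformly in $k$ and $S$. The same holds with $x,y>n-h$.
\end{lem}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
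Let $a(C)$ count the pivot edges $(C-x,x)$ with $x\in C$, $x\le h$, and let $b(C)$ count the pivot edges $(C,y)$ with $y\le h$. If $c=|C\cap\{1:h\}|$, then $a(C)\le c$ and $b(C)\le h-c$. Hence
\[ a(C)+b(C)\le \frac h2+\Bigl|c-\frac h2\Bigr|+\sqrt{a(C)b(C)}. \]
The middle term has average at most $\sqrt h/2$ over all $C$. By Lemma \ref{pairs} and the Cauchy--Schwarz inequality,
\[ \sum_C\sqrt{a(C)b(C)}\le O\bigl(\sqrt{n2^n}\bigr)\sum_k\binom nk^{1/2}=O(n^{3/4}2^n). \]
Here we used $\sum_k\binom nk^{1/2}=O(n^{1/4}2^{n/2})$, which follows from Cauchy--Schwarz with the weights $1+(k-n/2)^2/n$.

The sum $\sum_C(a(C)+b(C))$ counts twice every pivot edge $(C,x)$ with $x\le h$. So there are at most $2^n(n/8+O(n^{3/4}))$ such edges. The same bound holds for $x>n-h$, and only $O(n^{3/4}2^n)$ edges have $h<x\le n-h$. Adding the three bounds gives the result.
\end{proof}

\subsection{The lower bound}

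Call $T\subset S_n$ \emph{free} if it is invariant under inversion and, for all $\pi,\sigma\in T$ and all $i$,
\begin{equation}\label{free}
\pi\{1:i\}=\sigma\{1:i\}\ \Longrightarrow\ \pi(1:i)=\sigma(1:i)\ \text{ or }\ \pi(i+1:n)=\sigma(i+1:n).
\end{equation}
In that case every square with $\pi_{11},\pi_{22}\in T$ has $\{\pi_{12},\pi_{21}\}=\{\pi_{11},\pi_{22}\}$. So all distributions concentrated on $T$ are bi-decomposable, and $d(T)=|T|-1$. Supports to which no quadratic relation applies were used for graphical models in \cite{KRS}.

Example \ref{simple} in Section 4 gives a simple free set of exponential size, and may be read first. To reach the size $n2^{n-2}$, we attach to almost every edge $e$ a permutation $\pi_e$ passing through it, and then keep the levels of one parity. The inverse of $\pi_e$ will be attached to another edge $\bar e$, the partner of $e$. Two devices are borrowed from coding theory. One is the location of a single changed bit by a checksum, due to Varshamov and Tenengolts \cite{VT}. The other is the recording of a value by changes in one direction only, as in the write-once memories of Rivest and Shamir \cite{RS}.

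\paragraph{Mirror images.}
Write $j^*=n+1-j$, and apply this to sets elementwise. The mirror image of $\pi$ is $\pi^*(i)=\pi(i^*)^*$. The mirror image of an edge $e=(C,x)$ of level $k$ is the edge
\[ e^*=\bigl((\{1:n\}\setminus(C+x))^*,\,x^*\bigr) \]
of level $k^*$. Put
\[ Z=Z(e)=\{j<k:\ j\in C\}\cup\{j>k:\ j\notin C+x\}. \]
Then $k,x\notin Z$ and $Z(e^*)=Z^*$. An edge with $x\ne k$ is determined by $k$, $x$, $Z$, and whether $k\in C$.

\paragraph{Blocks.}
Let $n$ be large, $m=\lfloor n^{1/10}\rfloor$ and $N=\lfloor n/2\rfloor-13m^9$. Starting at $1$, lay out consecutive intervals as follows.
\[
\begin{array}{l|ccccccccc}
\text{name}&U&E_1&E_2&\text{gap}&A&B&X&\text{gap}&W\\ \hline
\text{length}&12m^8&m^4&m^4&m^6&m^8&m^8&N&m^6&12m^9
\end{array}
\]
Then $\max W<n/2-m^8$. Divide $W$ into cells $W_a$ $(a\in U)$ of size $m$, and put
\[ E=E_1\cup E_2,\quad I=E\cup A\cup B,\quad H=I\cup X,\quad K=\Bigl\{k:\ \Bigl|k-\frac{n+1}2\Bigr|\le m^6\Bigr\}. \]
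Roughly speaking, $A$ and $B$ will record the level $k$, the block $E$ will store the positions of three special rooks, and $U$ and $W$ will carry a copy of some information that would otherwise be lost.

A set of integers is \emph{marked} if its sum is congruent modulo $m^7$ to an element of $K$. This element is then unique. For a set $c$, let $z_k(c)$ be the least $z\in c$, if there is one, for which the sum of $c-z$ is congruent to $k$ modulo $m^7$.

Subsets of $E_1$, and likewise of $E_2$, store numbers in the following way. Given $q\geq 1$, list the subsets of each fixed size lexicographically, and cut each list into runs of length $q$, leaving fewer than $q$ sets over. A set belonging to a run is \emph{$q$-readable}, and its \emph{value} is its position in the run, an element of $\{0:q-1\}$. To \emph{write} a value is to replace the set by the member of its run having that value. This preserves size and readability.

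Let $r=2m^3$ and $G=\mathbb{Z}_N^{\,r}\times\mathbb{Z}_{m^3}$. We identify $\mathbb{Z}_N$ with $X$ and $\mathbb{Z}_{m^3}$ with $\{0:m^3-1\}$ by taking residues. We fix a bijection of $G$ with $\{0:|G|-1\}$, so that elements of $G$ can be stored.

\begin{defi}
An edge $e=(C,x)$ of level $k$ is \emph{admissible} if both $e$ and $e^*$ satisfy the following conditions.
\begin{enumerate}
\item[(A1)] $k\in K$, $x\in X\cup X^*$, and $Z\cap E_1$ is $|G|$-readable. Denote its value by $\gamma(e)\in G$.
\item[(A2)] Write $u=\gamma(e)+\gamma(e^*)=(u_1,\ldots,u_r,\tau)$. Put $y_j=u_j$ if $k\in C$, and $y_j=u_j^*$ otherwise. There are at least $\tau+1$ indices $j$ with $y_j\notin Z$. If $s$ is the $(\tau+1)$th of them, then the numbers
\[ \tau_1=|\{j<s:\ u_j\notin Z\}|,\qquad \tau_2=|\{j<s:\ u_j^*\notin Z\}| \]
are less than $m^3$.
\item[(A3)] If $k-1\in C$, then $z_k(c)$ exists for $c=Z\cap A$, and $Z^*\cap E_2$ is $q$-readable. Here $c_0,\ldots,c_{q-1}$ is the lexicographic list of the sets $c'\subset A$ for which $z_k(c')$ exists and $c'-z_k(c')=c-z_k(c)$.
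\end{enumerate}
\end{defi}

\paragraph{The partner of an admissible edge.}
Put $\bar x=y_s$. Define $g:X\cup X^*\to G$ by setting, for $z\in X$,
\begin{align*}
g(z)&=(u_1,\ldots,u_{s-1},z,u_{s+1},\ldots,u_r,\tau_1),\\
g(z^*)&=(u_1,\ldots,u_{s-1},z,u_{s+1},\ldots,u_r,\tau_2).
\end{align*}
Thus $g(\bar x)=u$. For $c\subset X\cup X^*$ let $g(c)=\sum_{z\in c}g(z)$. We change $Z$ by two operations.
\begin{enumerate}
\item[(P1)] Write in $Z\cap E_1$ the value $\bar\gamma$ defined by
\begin{equation}\label{gamma}
\gamma(e)+\bar\gamma=g(Z\cap X^*)-g(Z\cap X)+g(\{x\}\cap X^*)+g(\{\bar x\}\cap X^*).
\end{equation}
\item[(P2)] If $k-1\in C$, let $Z\cap A=c_a$ in the list of (A3), and let $b$ be the value of $Z^*\cap E_2$. Replace $c_a$ by $c_b$, and write $a$ in $Z^*\cap E_2$.
\end{enumerate}
These change $Z$ only on $E_1$, $A$ and $E_2^*$. Simultaneously, perform the operations prescribed for $e^*$ on $Z^*$. They change $Z$ only on $E_1^*$, $A^*$ and $E_2$. Call the result $\bar Z$. The \emph{partner} of $e$ is $\bar e=(\bar C,\bar x)$, where $\bar C$ consists of the $j<k$ in $\bar Z$, the $j>k$ outside $\bar Z+\bar x$, and, if $x\in X$, the element $k$.

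\begin{lem}\label{invol}
The partner $\bar e$ is an admissible edge with $Z(\bar e)=\bar Z$, and with the same $k$ and $s$ as $e$. The map $e\mapsto\bar e$ is an involution, and it commutes with $e\mapsto e^*$.
\end{lem}

From now on a bar denotes the corresponding quantity of the partner.

\begin{defi}
An admissible edge is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\bigl||C\cap J|-|J|/2\bigr|\le m^6/10$ for every interval $J\subset\{1:n\}$;
\item[(R2)] $C$ meets every cell $W_a$, both $z_k(C\cap A)$ and $z_k(C\cap B^*)$ exist, and neither $C\cap A$ nor $C\cap B^*$ is marked;
\item[(R3)] $x$ differs from all the $u_j$ and $u_j^*$.
\end{enumerate}
It is \emph{good} if $e$, $\bar e$, $e^*$ and $\bar e^*$ are all regular.
\end{defi}

\begin{lem}\label{many}
The proportion of edges that are not good is $O(1/m)$.
\end{lem}

\paragraph{The permutation of a good edge.}
Put $x_-=z_k(C\cap A)$ if $k-1\in C$, and $x_-=z_k(C\cap B^*)$ otherwise. Put $x_+=x_-(e^*)^*$. Then $x_+\notin C+x$, and $x_+$ lies in $B$ if $k+1\in C$ and in $A^*$ otherwise. Let
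\[ Y=Z\setminus\{k-1,k+1,x_-,x_+\}. \]
By (P2), the sets $Y$ and $\bar Y$ agree outside $E\cup E^*$. They also have equally many elements in $E$, and equally many in $E^*$. Place rooks of three kinds.
\begin{enumerate}
\item Six \emph{special} rooks stand at
\[ (k-1,x_-),\ (k,x),\ (k+1,x_+),\ (\bar x_-,k-1),\ (\bar x,k),\ (\bar x_+,k+1). \]
\item The \emph{increasing} rooks match the rows in $\bar Y$ to the columns in $Y$ in increasing order. Outside $E\cup E^*$ they are fixed points.
\item The \emph{decreasing} rooks match the remaining rows to the remaining columns in decreasing order.
\end{enumerate}

The \emph{message} of $e$ consists of $k$, $s$ and the unordered pair $\{Y\cap I,\bar Y\cap I\}$. Since $|I|=2m^8+2m^4$, we can fix an injective coding of all messages by $0$--$1$ words of length $5m^8$. By (R1), $|Z\cap U|\ge5m^8$. Whenever the $j$th digit of the code is $1$, let $a$ be the $j$th element of $Z\cap U$, let $w=\min(Z\cap W_a)$, and replace the fixed points $a,w$ by the transposition $(a\ w)$. Do the mirror image of this on $U^*\cup W^*$, using the message of $e^*$. The resulting permutation is $\pi_e$.

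The edges $e$ and $\bar e$ have the same message, and the rest of the construction is symmetric in them. It is also mirror symmetric. Hence
\begin{equation}\label{symm}
\pi_{\bar e}=\pi_e^{-1},\qquad \pi_{e^*}=\pi_e^*.
\end{equation}

\begin{lem}\label{visible}
Let $e=(C,x)$ be a good edge of level $k$.
\begin{enumerate}
\item[(i)] $\pi_e$ passes through $e$. In particular $\pi_e\{1:k-2\}=C-x_-$.
\item[(ii)] If $\min A\le i\le k-2$, then $\pi_e\{1:i\}$ agrees with $C$ on $E\cup E^*$.
\item[(iii)] If $\min W\le i\le k-2$, then $\pi_e\{1:i\}$ agrees with $C-x_-$ on $H\cup H^*\cup\{k-1,k,k+1\}$.
\end{enumerate}
\end{lem}

The next lemma is the purpose of the construction.

\begin{lem}\label{decode}
Let $e,e'$ be good edges, both of level at least $i+2$. If $\pi_e\{1:i\}=\pi_{e'}\{1:i\}$, then $\pi_e(1:i)=\pi_{e'}(1:i)$.
\end{lem}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
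Keep the good edges of even level or those of odd level, whichever are more numerous, and let $T$ be the set of their permutations. By Lemma \ref{many}, at least $n2^{n-2}(1-O(1/m))$ edges are kept. By \eqref{symm}, $T$ is invariant under inversion.

Let $e=(C,x)$ be a good edge of level $k$, and put $M=\pi_e\{1:i\}$. We claim that $M$ determines which of the three cases
\begin{equation}\label{cases}
i\le k-2,\qquad i\in\{k-1,k\},\qquad i\ge k+1
\end{equation}
holds. This is clear unless $\min K-1\le i\le\max K$, so suppose that $i$ is in this range. In the first case, one of $M\cap A$ and $M\cap B^*$ is marked, by Lemma \ref{visible}(iii) and the choice of $x_-$. In the second case, $M$ is $C$ or $C+x$. In the third, $M$ agrees with $C+x+x_+$ on $H\cup H^*$, by Lemma \ref{visible}(iii) for $e^*$. As $x,x_+\notin A\cup B^*$, condition (R2) shows that in the last two cases neither $M\cap A$ nor $M\cap B^*$ is marked. So the first case can be recognised from $M$, and by mirror symmetry so can the third.

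Now let $e,e'$ be kept edges with $\pi_e\{1:i\}=\pi_{e'}\{1:i\}$. They fall under the same case of \eqref{cases}. In the first case, \eqref{free} follows from Lemma \ref{decode}, and in the third from the same lemma for the mirror images. In the second case, the two levels differ by at most one and have the same parity, so both equal $k$. If $i=k-1$, the two edges have the same $C$, hence the same $x_-$. Lemma \ref{decode} at $k-2$ then shows that the two prefixes agree. If $i=k$, the suffixes agree by mirror symmetry. Thus $T$ is free.

Finally, if $\pi_e=\pi_{e'}$, the same argument at $i=k-1$ shows that the levels are equal, and so $e=e'$ by Lemma \ref{visible}(i). Hence $|T|$ is the number of kept edges.
\end{proof}

\subsection{Monotone supports}

\begin{proof}[Proof of Theorem \ref{mono}]
Suppose that $\pi\in S$ has descents $i$ and $j\ge i+2$. Removing one or both gives three smaller members of $S$, which form a row square with $\pi$. Removing a descent of $\pi^{-1}$ also makes $\pi$ smaller, so two such descents of $\pi^{-1}$ give a column square in the same way. Hence all pivots lie in $\mathcal{J}$, and $\dim V(S)\le|S\cap\mathcal{J}|$.

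The table $|\pi_{\mathcal{H}_{k\ell}}|$ is a function of the edge of level $k$ through which $\pi$ passes. It is also a function of the edge of level $\ell$ through which $\pi^{-1}$ passes. Therefore every function of this table satisfies \eqref{add} for squares of both types.

Let $w\in S\cap\mathcal{J}$, with $k,\ell$ as in the definition of $\mathcal{J}$. Then $w$ is increasing on each of the three blocks of rows, and $w^{-1}$ on each of the three blocks of columns. Only one permutation with a given table has these properties. The least permutation with that table has them, because removing a descent inside a block does not change the table. So the indicator of $\{\pi\in S:|\pi_{\mathcal{H}_{k\ell}}|=|w_{\mathcal{H}_{k\ell}}|\}$ has its first nonzero value at $w$. These $|S\cap\mathcal{J}|$ indicators are linearly independent, and hence form a basis of $V(S)$.

It remains to count $\mathcal{J}$. The Robinson--Schensted correspondence is a bijection from $S_n$ to the pairs of standard tableaux of equal shape, under which the descent sets of $w^{-1}$ and $w$ become those of the two tableaux \cite[Section 7.23]{Stanley}. A tableau with descent set $\{k\}$ has shape $(n-j,j)$ with $1\le j\le k\le n-j$. A tableau with descent set $\{k-1,k\}$ has shape $(n-j-1,j,1)$ with $1\le j<k\le n-j$. In both cases each pair $j,k$ gives exactly one tableau. These shapes thus carry $n-2j+1$ and $n-2j$ tableaux respectively. As these numbers run through $1,\ldots,n-1$, we get $|\mathcal{J}|-1=d_n$.
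\end{proof}

\section{Examples}

\begin{example}[A free set of involutions]\label{simple}
Let $k=\lfloor n/2\rfloor$. For a set $C$ of size $k$, let $\pi_C$ fix the elements of $C\cap\{1:k\}$ and of $\{k+1:n\}\setminus C$, and reverse the order of all other elements. This is an involution with $\pi_C\{1:k\}=C$. For $i\le k$, the elements of $\pi_C\{1:i\}$ not exceeding $k$ are the fixed points in $\{1:i\}$, and the other elements occur in decreasing order. So $\pi_C\{1:i\}$ determines $\pi_C(1:i)$. Similarly, for $i\ge k$ it determines $\pi_C(i+1:n)$. These involutions form a free set, and for every $n$
\[ \dmax\ge\binom{n}{\lfloor n/2\rfloor}-1. \]
For $n=11$ this gives $461$, while $d_{11}=385$.
\end{example}

\begin{example}[Bounded displacement]
Let $S=\{\pi:\ |\pi(i)-i|\le b\text{ for all }i\}$. Any nonempty set defined by forbidding some cells of the board is closed, and this one is also monotone. By Theorem \ref{mono}, every bi-decomposable distribution with support $S$ is a strictly positive bi-decomposable distribution conditioned on $S$. In particular $d(S)\le d_n$.
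\end{example}

\section{Discussion and application}

Theorem \ref{main} shows that the small number of parameters in Csisz\'ar's model depends on positivity as much as on conditional independence. It also yields a strong form of the non-approximability result of \cite{Cs2}.

\begin{cor}
There is a bi-decomposable distribution on $S_n$ whose total variation distance from every member of $\Pb^+$ is at least $1-O(n^32^{-n/4})$.
\end{cor}

\begin{proof}
For large $n$, take a subset $T_0$ of size $2^n$ of the set $T$ in Theorem \ref{main}, and put $v=d_n+1$. For $p\in\Pb^+$, call $\{\pi\in T_0:\ p(\pi)>2^{-n/2}\}$ its heavy set. It has at most $2^{n/2}$ elements. The heavy sets are positivity sets of functions from a space of dimension at most $v$, so they shatter no set of size $v+1$. By Sauer's lemma \cite{Sauer}, there are at most $\sum_{j\le v}\binom{2^n}{j}\le2^{2nv}$ of them.

Choose $T_1\subset T_0$ of size $t=\lfloor2^{n/4}\rfloor$ uniformly at random. It meets a given heavy set in at least $9v$ points with probability at most $(t2^{-n/2})^{9v}\le2^{-9nv/4}$. So some $T_1$ meets every heavy set in fewer than $9v$ points. The uniform distribution on this $T_1$ is bi-decomposable. For each $p\in\Pb^+$, it gives mass at least $1-9v/t$ to the part of $T_1$ outside the heavy set, whereas $p$ gives this part mass at most $2^{-n/4}$.
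\end{proof}

Consequently, a poor fit of the log-linear model is evidence against the conditional independence relations only under some assumption on the support, such as that of Theorem \ref{mono}. We have not determined the second order term of $\dmax$, and the error terms in Theorem \ref{main} have not been optimised. We also do not know whether $V(S)$ is spanned by $0$--$1$ vectors for every closed $S$.

\section{Proofs}

We use Hoeffding's inequality \cite{Hoeff}: a sum of $j$ independent fair bits differs from $j/2$ by more than $t$ with probability at most $2e^{-2t^2/j}$.

\begin{proof}[Proof of Lemma \ref{pairs}]
Let $(C,x,y)$ be one of the triples, and put
\[ \pi=\alpha(C-x)\,x\,y\,\beta(C+y)\in S. \]
Choose $f_1,f_2\in V(S)$ whose first nonzero values are at the pivots
\[ \pi_1=\alpha(C-x)\,x\,\beta(C),\qquad \pi_2=\alpha(C)\,y\,\beta(C+y), \]
respectively. The function $f_1$ vanishes at every $\sigma\in S$ with $\sigma(1:k)<\pi(1:k)$. By the definition of a pivot edge, this includes all $\sigma$ beginning with $\alpha(C)$. Hence \eqref{add} gives $f_1(\pi)=f_1(\pi_1)\ne0$.

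For $0\le j\le n$ let $D_j=\pi^{-1}\{1:j\}$. Split each rook placement into its parts in the columns $\le j$ and $>j$. Since $S$ is closed, the permutations $\sigma\in S$ with $\sigma^{-1}\{1:j\}=D_j$ are exactly the unions $L'\cup R'$ with $L'\in\mathcal{L}$ and $R'\in\mathcal{R}$, for two families of left and right parts which depend only on $S$ and $D_j$. Write $\pi=L\cup R$. For a partial placement $L'$, let $L'|_i$ be the word formed by its columns in the rows $\le i$, read from the top. We claim that for each $j$ at least one of the following holds:
\begin{enumerate}
\item[(a)] $L|_{k+1}\le L'|_{k+1}$ for all $L'\in\mathcal{L}$;
\item[(b)] $R|_k\le R'|_k$ for all $R'\in\mathcal{R}$;
\item[(c)] $\alpha(C)\le\alpha\bigl((L\cup R')\{1:k\}\bigr)$ for all $R'\in\mathcal{R}$.
\end{enumerate}
Suppose that all three fail, and let $L'$ violate (a). If $L'|_k<L|_k$, take $R'$ violating (b). The permutations $L'\cup R$, $L\cup R'$ and $L'\cup R'$ all have a smaller prefix of length $k$ than $\pi$, so $f_1$ vanishes at them. They form a column square with $\pi$, which contradicts $f_1(\pi)\neq0$.

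Otherwise $L'|_k=L|_k$, and $L'$ has a rook $(k+1,y')$ with $y'<y$. Take $R'$ violating (c), and put $C'=(L\cup R')\{1:k\}$. The column square gives
\begin{equation}\label{diff}
f_2(L\cup R)-f_2(L'\cup R)=f_2(L\cup R')-f_2(L'\cup R').
\end{equation}
On each side, the two permutations have a common prefix of length $k$. By the row squares, we may replace it by $\alpha(C)$ on the left and by $\alpha(C')$ on the right without changing the differences. The left side becomes $f_2(\pi_2)-0\neq0$, because $y'<y$. The right side becomes $0$, because $\alpha(C')<\alpha(C)$. This contradiction to \eqref{diff} proves the claim.

Condition (a) is trivial for $j=0$, and (b) is trivial for $j=n$. Let $j\ge1$ be least such that (b) or (c) holds. Then (a) holds at $j-1$. Record the pair $(D_{j-1},D_j)$, together with one of the letters b, c which is valid at $j$. By (a), the set $D_{j-1}$ determines the rooks of $\pi$ in the rows $\le k+1$ and the columns $\le j-1$. The set $D_j\setminus D_{j-1}$ gives the rook in column $j$. So $C\cap\{1:j\}$ is known. In case (b), $D_j$ determines the rest of $C$. In case (c), $D_j$ and $C\cap\{1:j\}$ determine the list of sets $(L\cup R')\{1:k\}$, and $C$ is the one with the least $\alpha$.

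The record therefore determines $C$. If $j\ge h$, it also determines $x=\pi(k)$ and $y=\pi(k+1)$. If $j<h$, there are at most $n^2$ choices for them. By Hoeffding's inequality, the number of triples is at most
\[ 2\cdot n2^{n-1}+2n^3\sum_{j<h}\binom nj=O(n2^n). \]
For $x,y>n-h$, repeat the argument with the columns $\{n-j+1:n\}$ in place of $\{1:j\}$, keeping the same order on words. The proof of the claim did not use the fact that the columns of $L$ precede those of $R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{invol}]
We have $k\in C$ exactly when $\bar x<k$. So, with $\chi$ denoting an indicator,
\[ |C|=|Z\cap\{1:k\}|+n-k-|Z\cap\{k:n\}|-1+\chi(x<k)+\chi(\bar x<k). \]
The same formula with $\bar Z$ in place of $Z$ gives $|\bar C|$. The operations preserve the size of $Z$ in each block, so $\bar e$ has level $k$. They do not touch $X\cup X^*$, so $\bar x\notin\bar Z$ and $Z(\bar e)=\bar Z$. Condition (A1) clearly holds for $\bar e$.

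Passing to $e^*$ preserves $u$ and $s$, exchanges $\tau_1$ with $\tau_2$, and replaces $\bar x$ by $\bar x^*$ and $g$ by $z\mapsto g(z^*)$. Hence taking the partner commutes with the mirror image. Adding \eqref{gamma} to the same equation for $e^*$, we get $u+\bar u=g(x)+g(\bar x)$. Since $u=g(\bar x)$, it follows that $\bar u=g(x)$.

Now apply (A2) to $\bar e$. Since $k\in\bar C$ exactly when $x\in X$, the elements $\bar y_j$ lie on the same side as $x$. The $s$th of them is $x\notin\bar Z$. The last coordinate of $g(x)$ is the number of earlier ones outside $\bar Z$. So (A2) holds with the same $s,\tau_1,\tau_2$, it yields the same function $g$, and it selects $x$. By the symmetry of \eqref{gamma}, operation (P1) for $\bar e$ writes back $\gamma(e)$.

Finally, $k-1\in\bar C$ exactly when $k-1\in C$. In that case $\bar e$ has the same list $c_0,\ldots,c_{q-1}$, so (A3) holds, and (P2) exchanges $a$ and $b$ back. The same arguments apply to the mirror images.
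\end{proof}

\begin{proof}[Proof of Lemma \ref{many}]
By Lemma \ref{invol}, it suffices to show that a uniformly random edge is regular with probability $1-O(1/m)$. We have $x\in X\cup X^*$ with probability $2N/n=1-O(1/m)$. Condition on such an $x$. The other elements then belong to $C$ independently, with probability $1/2$. As $m^{12}/n$ has order $m^2$, Hoeffding's inequality shows that (R1) fails with probability $o(1/m)$. Condition (R1) implies $k\in K$. In that case $Z$ agrees with $C$ on $H$, and with the complement of $C+x$ on $H^*$. We use this description of $Z$ below, without conditioning on (R1).

Each cell $W_a$ has $m$ elements, as does each residue class modulo $m^7$ in $A$ or in $B^*$. With probability at least $1-n2^{-m}$, the set $C$ meets all of them. Then $z_k(C\cap A)$ and $z_k(C\cap B^*)$ exist for every $k$. Next, let $2^t\le m^7<2^{t+1}$. The block $A$ contains elements with the residues $1,2,4,\ldots,2^{t-1}$, whose subset sums are distinct modulo $m^7$. So the sum of $C\cap A$ has any given residue with probability at most $2/m^7$, and $C\cap A$ is marked with probability $O(|K|/m^7)=O(1/m)$. The same holds for $B^*$. This settles (R2).

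At most $(m^4+1)q$ of the $2^{m^4}$ subsets of $E_1$, or of $E_2$, are not $q$-readable. Here $|G|=2^{O(m^3\log m)}$, and the number $q$ in (A3) is at most $|A|$. Summing over the possible $q$, we see that the readability conditions fail with probability $o(1/m)$. This settles (A1) and (A3), for $e$ and, by symmetry, for $e^*$.

Conditionally on the readability of $Z\cap E_1$ and $Z^*\cap E_1$, the element $u$ is uniform on $G$ and independent of $Z\cap(X\cup X^*)$. With probability $1-O(r^2/N)=1-O(m^{-4})$, the $u_j$ are distinct and different from $x$ and $x^*$, which gives (R3). For such $u$, the $2r$ events $u_j\notin Z$ and $u_j^*\notin Z$ are independent, each with probability $1/2$. By Hoeffding's inequality, except with probability $4re^{-m}$, for every $t\le r$ both of the numbers
\[ |\{j\le t:\ u_j\notin Z\}|,\qquad |\{j\le t:\ u_j^*\notin Z\}| \]
are within $m^2$ of $t/2$. Also, $\tau<m^3-2m^2$ with probability $1-2/m$. When all this happens, $s$ exists, one of $\tau_1,\tau_2$ equals $\tau$, and the other is at most $\tau+2m^2<m^3$. This gives (A2), which is the same condition for $e$ and $e^*$.
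\end{proof}

\begin{proof}[Proof of Lemma \ref{visible}]
(i) The transpositions do not affect the statement, so we ignore them. An increasing rook has its row less than $k$ exactly when its column is less than $k$, that is, exactly when its column is in $C$. A special rook, too, has its row less than $k$ exactly when its column is in $C$. For the first three, this is because $x_-\in C$ and $x,x_+\notin C$. For the others, $\bar x_-$, $\bar x$, $\bar x_+$ are less than $k$ exactly when $k-1$, $k$, $k+1$ respectively lie in $C$, as $C$ and $\bar C$ agree at $k\pm1$.

A column left for the decreasing rooks is outside $Z\cup\{k,x\}$, so it lies in $C$ exactly when it exceeds $k$. Since $|C|=k-1$, the number of such columns exceeding $k$ equals the number of remaining rows less than $k$. The decreasing matching pairs these with each other. Thus $\pi_e\{1:k-1\}=C$.

(ii), (iii) By (i), $\pi_e\{1:i\}\subset C-x_-$. So we need only bound the rows of the rooks in the columns of $C-x_-$ concerned. A column in $E$ has its rook in a row of $E$. A column in $H\cup\{k-1,k,k+1\}$ has its rook in a row of $H$.

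A column $j\in(C-x_-)\cap H^*$ holds a decreasing rook. By (R1) for $e$, at most $j^*/2+m^6/10$ decreasing rooks stand in the columns $\ge j$. By (R1) for $\bar e$, at least
\[ (j^*+m^6)/2-m^6/10-3 \]
of them stand in the rows $\le j^*+m^6$. The second number is the larger, so the rook in column $j$ has its row at most $j^*+m^6$. This is less than $\min W$, and it is less than $\min A$ if $j\in E^*$, because of the two gaps.
\end{proof}

\begin{proof}[Proof of Lemma \ref{decode}]
Let $e$ be good, $i\le k-2$ and $M=\pi_e\{1:i\}$. We reconstruct the rooks in the rows $\le i$ from $M$ alone. It is enough to find those that are not decreasing, since the remaining rows are matched in decreasing order to the remaining elements of $M$. As $M\subset C-x_-$, every element of $M$ less than $k-1$ belongs to $Y$.

\emph{Step 1: the transpositions and the message, when $i<\min W$.} A row $a\in U$ with $a\le i$ is a fixed point exactly when $a\in M$. It belongs to one of the transpositions exactly when $M$ meets $W_a$, and then $M\cap W_a=\{\pi_e(a)\}$. Otherwise it holds a decreasing rook. If $i\le\max U$, we are done. If $i>\max U$, we have found $Z\cap U$ and the transpositions, and can read off the message.

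\emph{Step 2: the same, when $i\ge\min W$.} By Lemma \ref{visible}(iii) and (R2), exactly one of $M\cap A$ and $M\cap B^*$ is marked, and its sum gives $k$. The same lemma shows that $Y\cap I=M\cap I$, and that $M$ agrees with $C$ on
\[ E\cup E^*\cup X\cup X^*\cup A^*\cup\{k-1,k,k+1\}. \]
So we know $Z$ on $E\cup E^*\cup A^*$, and hence $\gamma(e)$ and $u$. By (R3), we know which of the $u_j$ and $u_j^*$ belong to $Z$. This gives $s$, $\bar x$ and $g$. Although $x$ is unknown, equation \eqref{gamma} can be written as
\[ \bar\gamma=-\gamma(e)+g(X^*\setminus C)-g(X\cap C)+g(\{\bar x\}\cap X^*), \]
so we know $\bar Z\cap E_1$. The set $\bar Z\cap E_2$ comes from (P2) for $e^*$. That operation depends only on $k$, on whether $k+1\in C$, and on $Z\cap A^*$ and $Z\cap E_2$, all of which are known. Since $\bar Y$ agrees with $\bar Z$ on $E$ and with $Y$ on $A\cup B$, we have found the message.

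An element $a\in Z\cap U$ is missing from $M$ exactly when it is transposed with some $w>i$. These $w$ are precisely the elements of $M\cap W$ exceeding $i$, and the cell of $w$ identifies $a$. So $Z\cap U$ is known. The message tells us which of its elements are transposed, and each such $a$ is transposed with $\min(M\cap W_a)$.

\emph{Step 3: the increasing rooks.} From now on $i>\max U$, and the message and the transpositions on $U\cup W$ are known. Outside $E$, the increasing rooks in the rows $\le i$ are the fixed points $j\in M\setminus E$ with $j\le i$ that are in no transposition. Inside $E$, the message gives the unordered pair $\{Y_1,Y_2\}=\{Y\cap E,\bar Y\cap E\}$. The rooks are given by one of the increasing bijections $Y_1\to Y_2$ and $Y_2\to Y_1$, restricted to $\{1:i\}$, and the correct one has image $M\cap E$. Suppose that both restrictions have this image. Then $Y_1$ and $Y_2$ have equally many elements in $\{1:i\}$, so the two images are $Y_2\cap\{1:i\}$ and $Y_1\cap\{1:i\}$. These sets are then equal, and the two restrictions coincide.

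\emph{Step 4: the special rooks.} We know $k$. The special rooks in the rows $\le i$ are those in the columns $M\cap\{k-1,k,k+1\}$. If $k+1\in M$, then $k+1\in C$, and $\bar x_+=x_+\in B$ is determined by $k$ and the set $Z\cap B=\bar Z\cap B=Y\cap B$, which is contained in the message.

If $k$ or $k-1$ is in $M$, then its rook is in a row of $X$ or $A$ respectively. So $i\ge\min A$, and Lemma \ref{visible}(ii) gives $Z$ on $E\cup E^*$. If $k\in M$, we compute $u$, and $\bar x=u_s$, with $s$ taken from the message. If $k-1\in M$, the message gives $Y\cap A=\bar Y\cap A=c-z_k(c)$, and hence the list $c_0,\ldots,c_{q-1}$ of (A3). We read the value $b$ of $Z^*\cap E_2$, and then $\bar x_-=z_k(c_b)$. This completes the reconstruction.
\end{proof}

\end{document}
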